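# Low Rank Scheduling: Max-Min at Every Fixed Rank, Makespan at Rank Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bhaskara, Krishnaswamy, Talwar and Wieder asked how the approximability of scheduling on unrelated machines depends on the rank of the processing-time matrix. We study this question for the two bottleneck objectives and find that they behave in opposite ways.

For maximizing the minimum load (the Santa Claus problem), we give a deterministic PTAS for *every fixed rank*. Rank here is ordinary rank, and the matrix need not have a small non-negative factorization, even approximately. For unbounded rank $D$ we give a polynomial-time $8D$-approximation. At logarithmic rank, any constant factor below 2 is NP-hard.

For makespan, we show that instances of non-negative rank *three* have no polynomial-time approximation within any constant below the golden ratio $1.618\ldots$, assuming the Almost-Exponential Time Hypothesis. The previous bound was $3/2$, assuming $P\ne NP$.

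## 1 Introduction

In scheduling on unrelated machines, $n$ jobs are assigned to $m$ machines, and job $j$ adds $p_{ij}\ge 0$ to the load of machine $i$. One may minimize the largest load, called the *makespan*, or maximize the smallest load. The second problem is known as machine covering, max-min allocation, or the Santa Claus problem.

Both problems have a PTAS when the matrix $P=(p_{ij})$ has rank one [2, 12]. For arbitrary matrices, polynomial time suffices for a 2-approximation of makespan [14] and an $n^\varepsilon$-approximation of max-min [7]. Azar, Panigrahi and Vardi [3] recently ruled out a factor $2-\varepsilon$ for makespan and a polylogarithmic factor for max-min. They assume the Almost-Exponential Time Hypothesis (Almost-ETH): for no $\delta>0$ can 3-SAT on $n$ variables be solved in time $2^{O(n^{1-\delta})}$.

Bhaskara et al. [6] proposed the rank of $P$ as a way to interpolate between these extremes. They asked whether constant rank gives a PTAS, with hardness appearing only as the rank grows. They showed that this is false for makespan, and left other objectives open. We show that it is true for max-min. For makespan, we show that even the factor $3/2$ is out of reach at rank three, under Almost-ETH.

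### 1.1 Motivation

**Latent features.** In fair division, machines are agents and jobs are goods. Utilities are often modelled as inner products of short feature vectors. The utilities are non-negative, but the features need not be, so the natural parameter is ordinary rank.

**Polynomial utilities.** Any non-negative polynomial of bounded degree in boundedly many attributes of $i$ and $j$ gives a matrix of bounded rank. Such matrices can be far from bounded non-negative rank. For example, the $n\times n$ matrix $(i-j)^2$ has rank three. Its rows have distinct supports, so any sum of non-negative rank-one matrices with the same support has at least $\log_2 n$ terms. No multiplicative rounding of the entries changes this.

### 1.2 Problem Definition

Following [6], $\mathsf{LRS}(D)$ is makespan minimization where $p_{ij}$ is the inner product of given non-negative $D$-dimensional machine and job vectors. We write $\mathsf{LRC}(D)$, for *low rank covering*, for maximizing the minimum load when $P$ is a non-negative rational matrix of ordinary rank at most $D$. In $\mathsf{LRC}(D)$ only $P$ is given, and jobs may be left unassigned. All algorithms are deterministic.

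### 1.3 Related Work

The paper [6] gives a QPTAS for $\mathsf{LRS}(2)$, APX-hardness at rank four, and hardness $3/2$ at rank seven. Later work proved hardness $3/2$ at rank four [11], APX-hardness at rank three [10], and finally hardness $3/2$ at rank three [16]. These are all NP-hardness results.

Max-min has approximation schemes for identical machines [18], related machines [2], and a constant number of machine types [13]. All of these have bounded rank. The lower bounds for makespan do not carry over, because they forbid a pair by making its entry huge, while max-min would need the entry to be negligible.

### 1.4 Our Results

Our main algorithmic result is a PTAS for $\mathsf{LRC}(D)$ for every fixed $D$ (Theorem 4.1). Scaling rows preserves rank, so the scheme also handles a different target for each machine. When $D$ is part of the input, we obtain an $8D$-approximation (Theorem 3.1). Polylogarithmic rank therefore escapes the lower bound of [3]. Unless $P=NP$, the PTAS does not extend to logarithmic rank (Theorem 2.2).

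Our main hardness result is that, under Almost-ETH, $\mathsf{LRS}(3)$ cannot be approximated within any constant below $\varphi=(1+\sqrt5)/2$ (Theorem 2.1). We do not prove a matching upper bound.

## 2 Hardness Results

### 2.1 Golden Ratio Hardness for Rank 3 Scheduling

**Theorem 2.1.** *Assume Almost-ETH. For every $\varepsilon>0$, $\mathsf{LRS}(3)$ has no polynomial-time $(\varphi-\varepsilon)$-approximation.*

We reduce from Directed Steiner Tree (DST), which asks for a cheapest subgraph containing a path from a root $r$ to each of $K$ terminals. Under Almost-ETH there is a $c>0$ such that DST has no polynomial-time $2^{c(\log N/\log\log N)^{5/9}}$-approximation on inputs of size $N$ [3, Section 1.2.1]. We turn a $(\varphi-\varepsilon)$-approximation for $\mathsf{LRS}(3)$ into a $2^{O(\sqrt{\log K})}$-approximation for DST, contradicting this bound.

Rank three can express planar networks, so the difficulty is to let two wires cross. Our crossing is imperfect: a signal may leak from one wire into the other, but in one direction only. We arrange that a leaked signal is amplified one extra time. A global capacity bound then makes leaks rare.

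**Layering.** By trying powers of two, we may assume that we know a number $B$ between the DST optimum and twice the optimum. Fewer than $2^{16}$ terminals can be connected by shortest paths. Otherwise put
$$h=\lfloor\tfrac12\sqrt{\log_2K}\rfloor\ge2,\qquad q=2^{4h},\qquad b=q/2,$$
so that $q^h\le K\le 2^{O(h)}q^h$. It suffices to reach $K/2^{O(h)}$ terminals at cost $2^{O(h)}B$. Repeating this $2^{O(h)}\log K$ times on the remaining terminals gives the required ratio.

Define a layered graph $\Gamma$. Layer 0 is $\{r\}$, layers $1,\dots,h-1$ have $K$ copies of every vertex, and layer $h$ consists of the terminals. There is an arc *of level $i$* from $u$ in layer $i$ to $w$ in layer $i+1$ whenever $\mathrm{dist}(u,w)\le 2\cdot4^hB/q^i$. The next lemma is a variant of an argument in [3].

**Lemma 2.1.** *$\Gamma$ contains a complete $b$-ary tree of depth $h$ rooted at $r$.*

*Proof.* List the first $q^h$ terminals visited by a depth-first tour of an optimal arborescence. For each $i$, split the list into $q^i$ equal consecutive blocks. The blocks form a complete $q$-ary tree.

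Represent a block by the lowest common ancestor of its terminals. Its *length* is the length of the tour between the first visits to its first and last terminals. For the top block, use $r$ and the whole tour instead. This part of the tour traverses every edge between the representative and the block's terminals. So the length bounds the distance from the representative to that of any child block.

The lengths at depth $i$ sum to at most $2B$. Hence at most a $4^{-h}$ fraction of these blocks are *long*, meaning longer than $2\cdot4^hB/q^i$. Call a leaf bad if it lies below a long block, and an inner block bad if more than half of its children are bad. All long blocks are bad.

A bad root would force at least a $2^{-h}$ fraction of bad leaves, but that fraction is at most $h4^{-h}<2^{-h}$. We can therefore start at the root and repeatedly choose $b$ good children, using distinct copies for their representatives. ∎

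**The network.** Create a *hub* for each vertex of $\Gamma$, a *splitter* for each arc, and one *pool*. For an arc $(u,w)$, run one *fast wire* from hub $u$ to its splitter, and $b$ *slow wires* from the splitter to hub $w$. Run $b$ wires from each terminal hub to the pool.

Draw each level in its own square. Number the vertices of both layers. Place hub $u$ on the left side at height $u$, hub $w$ on the top side at abscissa $w$, and the splitter of $(u,w)$ at the point $(w,u)$. Draw the fast wires leaving $u$ in a thin horizontal band, without mutual crossings. Draw the slow wires entering $w$ likewise in a thin vertical band. Glue the squares in a chain along their common hubs, and attach the pool at the end.

This drawing has polynomially many crossings, and each is between a fast and a slow wire *of the same level*. Make each crossing a vertex. The result is a plane directed multigraph.

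**Jobs and machines.** Every edge is a job, which must run at one of its two endpoints. We say that it is *moved* if it runs at its head. A job has a size at each endpoint, and its processing time on a machine there is this size divided by the machine's speed.

Assume $\varepsilon<1/10$, and fix a rational $\tau$ with $1/\varphi-\varepsilon/2<\tau<1/\varphi$. Then $\varphi-\varepsilon/2<1+\tau<1/\tau$. All sizes and speeds are 1 unless stated otherwise.

- A hub has one machine per outgoing edge, except that the root hub has $b$ fewer.
- The pool has $b^{h+1}$ machines.
- A splitter has one machine, where its outgoing edges have size $1/b$. This is the usual way to express a max-min constraint by makespan; compare [4].
- A crossing has two machines, of speeds 1 and $\tau$. Its two fast edges have size 1 there, and its two slow edges have size $\tau$.

**Lemma 2.2.** *There is an instance of $\mathsf{LRS}(3)$, computable in polynomial time, in which each of the above processing times is multiplied by a factor in $[1,1+\varepsilon/4]$, and every other processing time is at least 2.*

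*Proof.* Schnyder's theorem [17] gives, in polynomial time, three numberings $r_1,r_2,r_3$ of the vertices of a planar graph with the following properties. Any vertex is above any other vertex in some numbering. For any edge $uv$ and any third vertex $x$, some numbering puts $x$ above both $u$ and $v$.

Let $Q=\lceil4b/\varepsilon\rceil$. A machine of speed $s$ at vertex $x$ gets the vector
$$s^{-1}\big(Q^{r_1(x)},Q^{r_2(x)},Q^{r_3(x)}\big).$$
Consider a job $uv$ with sizes $\sigma_u,\sigma_v\in[1/b,1]$. Let $I_u=\{k:r_k(u)>r_k(v)\}$, and let $I_v$ be its complement. Both sets are nonempty. For $k\in I_u$, the job's $k$th coordinate is $\sigma_uQ^{-r_k(u)}/|I_u|$, and symmetrically for $k\in I_v$.

Before division by the speed, the inner product at $u$ lies in $[\sigma_u,\sigma_u+\sigma_v/Q]$, and similarly at $v$. At any third vertex it is at least $Q/(2b)\ge2$. ∎

**Completeness.** Take the tree of Lemma 2.1. Move every edge on the wires of its arcs, and on the wires from its leaves to the pool. Each hub and the pool then hold one job per machine. A splitter holds either its incoming job or its $b$ outgoing jobs. A crossing holds one fast and one slow job.

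The makespan in the network is 1, so in the rank three instance it is at most $1+\varepsilon/4$. The assumed algorithm therefore returns a schedule of makespan below $1+\tau$.

**Soundness.** In such a schedule every job runs at one of its endpoints. We have the following.

1. At least $b$ edges leaving the root are moved. At any other hub, at least as many outgoing as incoming edges are moved. At most $b^{h+1}$ edges entering the pool are moved.
2. If a splitter's incoming edge is moved, so are more than $(1-\tau)b$ of its outgoing edges. In particular, at least $d:=\lceil b/3\rceil$ are moved.
3. At a crossing, at least as many outgoing as incoming edges are moved. If the incoming fast edge is moved, so is the outgoing fast edge.

For the third item, a fast job cannot use the machine of speed $\tau$, and it cannot share the other machine. The machine of speed $\tau$ holds at most one slow job. So the crossing holds at most two jobs, and at most one of them is fast.

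We now grow a forest of moved edges, starting from $b$ moved edges leaving the root. At a hub, give the moved incoming edges distinct moved outgoing edges as children. At a splitter, give the moved incoming edge exactly $d$ moved children. At a crossing, continue along the same wire whenever its next edge is moved. Otherwise, by item 3, we are on the slow wire and the outgoing fast edge is moved and unclaimed. We continue there and call this a *leak*.

Each edge has at most one parent, so this is indeed a forest. All its leaves enter the pool.

Assign stage $i$ to fast wires of level $i$, and stage $i+1$ to slow wires of level $i$. Wires into the pool have stage $h$. A splitter raises the stage by one, a leak lowers it by one, and nothing else changes it. So a path from a root of the forest to a leaf with $k$ leaks passes exactly $h+k$ splitters.

Give that leaf weight $d^{-(h+k)}$. The weights sum to $b$. The leaves with $k\ge1$ have total weight at most
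$$b^{h+1}d^{-(h+1)}\le3^{h+1}\le b/2.$$
Hence at least $bd^h/2$ leaves are reached without a leak. Each terminal accounts for at most $b$ of them. The leak-free paths thus reach at least $d^h/2\ge K/2^{O(h)}$ terminals.

These paths follow arcs of $\Gamma$, and they use at most $b^{i+1}$ arcs of level $i$. Replacing the arcs by shortest paths costs at most
$$\sum_{i<h}b^{i+1}\cdot 2\cdot4^hB/q^i\le4^{h+1}bB=2^{O(h)}B.$$
This proves Theorem 2.1. ∎

### 2.2 Factor 2 Hardness for Covering at Logarithmic Rank

**Theorem 2.2.** *For every constant $\alpha<2$, it is NP-hard to approximate max-min within $\alpha$ on matrices of non-negative rank $O(\log n)$.*

*Proof.* We compress the 3-dimensional matching reduction of [14, 5]. Let $E\subseteq U\times V\times W$ with $|U|=|V|=|W|$, and let each $u\in U$ lie in $t_u\ge1$ triples. Each triple is a machine. Each element of $V\cup W$ has one job of weight 1, and each $u$ has $t_u-1$ jobs of weight 2. The total weight is $2|E|$.

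Fix $\varepsilon<1/3$. Give each element $x$ a set $Z_x$ of a common size $k$ in a universe of size $O(\log n)$, with pairwise intersections at most $\varepsilon k$. A greedy code over a constant alphabet provides such sets in polynomial time. On machine $(u,v,w)$, a job of element $x$ takes its weight times $|Z_x\cap(Z_u\cup Z_v\cup Z_w)|/k$. This is an inner product of non-negative vectors of dimension $O(\log n)$. The multiplier is 1 if $x$ is in the triple, and at most $3\varepsilon$ otherwise.

A perfect matching gives every machine load 2. Conversely, suppose all loads exceed $1+3\varepsilon$. Every machine then has weight at least 2, hence exactly 2, and holds only jobs of its own elements. The machines with no job of weight 2 form a perfect matching. The gap $2/(1+3\varepsilon)$ exceeds $\alpha$ for small $\varepsilon$. ∎

## 3 Algorithmic Results

We now turn to max-min. By binary search and scaling, it suffices to find a good assignment whenever one with all loads at least 1 exists. A *fractional assignment* is a matrix $x\ge0$ with $\sum_ix_{ij}\le1$ for all $j$. Both of our algorithms use a standard fact.

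**Lemma 3.1** ([14, 5]). *Given weights $w\ge0$ and a fractional assignment, one can shrink its support in polynomial time to a forest of edges with $w_{ij}>0$, without decreasing any machine's value $\sum_jw_{ij}x_{ij}$. One can then round it, within its support, so that each machine loses at most $\max_{i,j} w_{ij}$.*

*Proof.* Drop the edges of weight zero. Along a cycle, shift the jobs in proportions that preserve the values of all machines but one. Choose the direction in which that machine does not lose, and stop when an edge disappears. To round, root each tree at a machine and give every job to its parent. ∎

### 3.1 An 8D-Approximation for Arbitrary Rank

**Theorem 3.1.** *$\mathsf{LRC}(D)$ has an $8D$-approximation that runs in polynomial time even when $D$ is part of the input.*

**Algorithm Idea.** The assignment LP can satisfy many machines with a little value each, when one of them actually needs a lot. At low rank, some machine values the union of all these small shares highly.

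*Proof.* Put $w_{ij}=\min(p_{ij},1)$. Find a fractional assignment $x$ that gives every machine value at least 1 and is supported on a forest. Root each tree at a machine. From the leaves up, define
$$V(i)=\sum_{j\text{ child of }i}w_{ij}V(j),$$
and call machine $i$ *weak* if $V(i)<1/2$. Set $V(j)=V(i)$ if job $j$ has a weak child $i$, and $V(j)=1$ otherwise.

We check by induction that $V(j)$ is well defined and is at least the fraction of $j$ assigned to its parent. If this holds below a machine $i$ with parent $j$, then $V(i)\ge1-w_{ij}x_{ij}$. A weak child thus has $w_{ij}x_{ij}>1/2$, so it is unique, and $V(j)\ge1-x_{ij}$ as required. Roots have $V\ge1$.

Detach every machine that is not weak from its parent. Each resulting tree has this property:

(∗) The root has $V\ge1/2$. Every other machine is weak and has $w_{ij}\ge1/2$ for its parent job $j$. Every job has at most one child.

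We cover such a tree with its own jobs, by induction on the number of machines.

Let $\omega(i)\le1$ be the product of the weights of the machine-to-child edges on the path from the root to $i$. For a leaf job $j$, write $i(j)$ for its parent and $w_j=w_{i(j)j}$. Then $V(\text{root})=\sum_j\omega(i(j))w_j$, summed over leaf jobs. Since $\sum_{a\ge0}2^{-a}=2$, there is an $a$ for which the leaf jobs with $\omega(i(j))\in(2^{-a-1},2^{-a}]$ have total weight at least $1/4$. Among them choose a set $Z$ that is either one job of weight at least $1/8$, or has total weight in $[1/8,1/4]$.

The matrix $(p_{i(j),j'})_{j,j'\in Z}$ is non-negative and has trace at least $1/8$. It has at most $D$ nonzero eigenvalues, each bounded in modulus by the largest row sum. So some machine $i=i(j)$ with $j\in Z$ gets load at least $1/(8D)$ from $Z$. Give $Z$ to $i$, and give every machine below $i$ its parent job. If $i$ is the root, we are done.

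Otherwise delete $Z$ and the subtree of $i$, and recompute $V$. Only ancestors of $i$ can cease to be weak. Let $i'$ be the highest non-root ancestor that does, or $i'=i$ if there is none. The value $V$ of the parent job of $i'$ rises from below $1/2$ to 1. The root gains at least $\omega(i')/2\ge\omega(i)/2>2^{-a-2}$ from this.

The root loses only through jobs of $Z$ outside the subtree of $i'$. This loss is zero if $Z$ is one job, and at most $2^{-a-2}$ otherwise. So the root still has $V\ge1/2$. Detaching the machines that are no longer weak leaves smaller trees satisfying (∗). ∎

## 4 The General LRC(D) Problem

**Theorem 4.1.** *For every fixed $D$ and $\varepsilon>0$, there is a polynomial-time algorithm for $\mathsf{LRC}(D)$ that achieves at least $1-\varepsilon$ times the optimal minimum load.*

**Notation.** Let $M$ and $J$ be the sets of machines and jobs. We treat the row $p_i$ as a function on $J$. Maxima, absolute values and inequalities of functions are pointwise, and $z^+=\max(z,0)$. Constants and degrees of polynomials may depend on $D$ and $\varepsilon$.

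Let $1/\varepsilon\ge10$ be an integer, and in this section put $w_i=\min(p_i,\varepsilon)$. Assuming that load 1 is achievable, we achieve $1-8\varepsilon$. Rescaling $\varepsilon$ then gives the theorem.

**Outline of the algorithm.** We sweep through the instance, as Hochbaum and Shmoys do for related machines [12]. In each step some machines enter and some jobs leave. An entering machine is either matched to one leaving job, or records a debt to be paid by jobs that leave later. There is no natural sweep order, but we show that a suitable one can be assembled from polynomially many candidate positions. We also show that the outstanding debts can always be merged into a constant number of accounts. Debts are merged many times, so we must prevent the errors from accumulating. We begin with the tool that does this.

### 4.1 Summarizing a Sequence of Rows

A *box* $[\ell,u]$ is the set of functions $g$ on $J$ with $\ell\le g\le u$. Its *width* is the function $u-\ell$. The recursion in the next proof is inspired by Chan's streaming coresets [8].

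**Lemma 4.1.** *Fix $D$ and a rational $\delta\in(0,1]$. There is a constant $K$ with the following property. Given a finite set $G$ of rational functions on $J$ spanning dimension at most $D$, one can compute in polynomial time a family $\mathcal B$ of boxes. For every sequence $g_1,\dots,g_s$ in $G$, with $E_t=\max_{i\le t}|g_i|$, there are boxes $B_{i,t}\in\mathcal B$ for $i\le t\le s$ such that:*

*(a) $g_i\in B_{i,i}\subseteq B_{i,i+1}\subseteq\cdots$;*

*(b) $B_{i,t}$ has width at most $\delta E_t$;*

*(c) for each $t$, at most $K$ of the boxes $B_{1,t},\dots,B_{t,t}$ are distinct;*

*(d) if $B_{i,t}=B_{i',t}$, then $B_{i,t+1}=B_{i',t+1}$.*

*Proof.* It is enough to obtain (a)–(c). For (d), go through the times in order, and whenever several indices share a box, let them all follow the smallest of these indices from then on.

We use induction on $D$. Zero functions at the start of the sequence get the box $\{0\}$ forever, which also settles $D=0$. So assume $g_1\neq0$.

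For each $t$, choose among $g_1,\dots,g_t$ a basis of their span of maximum volume, as in [1]. By Cramer's rule, each of $g_1,\dots,g_t$ has coefficients in $[-1,1]$ in this basis. The sum $U_t$ of the absolute values of the basis functions therefore satisfies
$$E_t\le U_t\le DE_t.$$

Let $\rho=4D/\delta$. Set $s_1=1$, and let $s_{k+1}$ be the first $t>s_k$ such that $E_t\ge\rho E_{s_k}$ on *all* jobs. Epoch $k$ runs from $s_k$ until just before $s_{k+1}$, or to the end if there is no such $t$.

Let $e$ be the last time of epoch $k$. Some job $j^*$ has $E_e(j^*)<\rho E_{s_k}(j^*)$. Choose $g^*$ among $g_1,\dots,g_{s_k}$ with $|g^*(j^*)|=E_{s_k}(j^*)>0$. For $i$ in the epoch, write
$$g_i=c_ig^*+g_i',\qquad c_i=g_i(j^*)/g^*(j^*)\in[-\rho,\rho].$$
The same elimination maps $G$ to a set $G'$ of functions vanishing at $j^*$, so $G'$ spans dimension at most $D-1$.

Apply the induction hypothesis to $G'$ and the sequence of the $g_i'$ in this epoch, with $\delta'=\delta/(2+2\rho)$. Since $|g_i'|\le(1+\rho)E_i$, the resulting boxes $B'_{i,t}$ have width at most $\delta E_t/2$. Put $B'_{i,t}=B'_{i,e}$ for $t>e$. Let $I_i$ be an interval containing $c_i$ from a fixed grid of spacing $\delta/2$. For $i$ in epoch $k$, define $B_{i,t}$ as follows.

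- If $t$ is in epoch $k$ or $k+1$, add to $B'_{i,t}$ the smallest box containing $\{cg^*:c\in I_i\}$.
- If $t$ is in epoch $l\ge k+2$, take $[-2U_{s_{l-1}},2U_{s_{l-1}}]$.

In the first case the width is at most $\delta E_t/2+\delta|g^*|/2\le\delta E_t$. In the second it is at most $4DE_{s_{l-1}}\le\delta E_{s_l}$. This gives (b).

For (a), the boxes of the first case are nested and contain $g_i$. They stop changing at time $e$, so they lie in $[-2E_e,2E_e]\subseteq[-2U_{s_{k+1}},2U_{s_{k+1}}]$. The boxes of the second case are nested because $U_{s_{l-1}}\le DE_{s_{l-1}}\le E_{s_l}\le U_{s_l}$.

For (c), each of the two latest epochs contributes $O(\rho/\delta)\cdot K(D-1,\delta')$ boxes, and all earlier epochs share one box.

Finally, each box is specified either by at most $D$ members of $G$, or by $g^*$, $j^*$, a grid interval and a box of the family for $G'$. Enumerating these choices to recursion depth $D$ takes polynomial time. ∎

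From now on fix $\delta=\varepsilon^2/4$ and $G=\{2^ap_i:i\in M,\ a=0,\dots,\Lambda\}$, where $\Lambda$ is a polynomial bound specified in Section 4.5. Let $\mathcal B$ and $K$ be as in the lemma.

### 4.2 Finding a Sweep Order

A *cut* is a pair $(A,R)$ with $A\subseteq M$ and $R\subseteq J$, such that $p_{ij}\le2$ for all $i\in A$ and $j\in R$. A *sweep* is a sequence of cuts $(A_t,R_t)$ from $(\emptyset,J)$ to $(M,\emptyset)$ in which $A_t$ grows and $R_t$ shrinks. In step $t$, the machines of $A_t\setminus A_{t-1}$ *enter* and the jobs of $R_{t-1}\setminus R_t$ *leave*. Write $i\prec j$ if $i$ enters in an earlier step than the one in which $j$ leaves. In that case $p_{ij}\le2$.

**Lemma 4.2.** *One can compute in polynomial time a family $\mathcal C$ of cuts with the following property. If load 1 is achievable, then there are an assignment achieving it and a sweep of at most $m+1$ steps within $\mathcal C$, such that every machine $i$ is of one of two kinds:*

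- ***matched:*** *it holds a single job $j$, with $p_{ij}\ge1$, which leaves in the step when $i$ enters;*
- ***waiting:*** *$i\prec j$ for every job $j$ it holds.*

*Proof.* For each set of at most $K$ boxes of $\mathcal B$, let $R$ be the set of jobs at which all their upper ends are below 2. Let $A=\{i:p_i\le2\text{ on }R\}$. The family $\mathcal C$ consists of these cuts, together with $(\emptyset,J)$ and $(M,\emptyset)$.

Call a machine *heavy* if it holds a job with $p_{ij}\ge1$, and *light* otherwise. Take an assignment achieving load 1 with as few light machines as possible, in which heavy machines hold one job each. Draw an arc $i\to i'$ if $i'$ holds a job $j$ with $p_{ij}\ge1$. No cycle contains a light machine. Otherwise, passing jobs around the cycle, as in [15], would make all its machines heavy.

So every strongly connected component is either a single light machine or consists of heavy machines. Order the components $C_1,\dots,C_r$ so that no arc leaves any prefix $M_t=C_1\cup\dots\cup C_t$. Apply Lemma 4.1 to the rows in this order. Let $(A_t,R_t)$ be the cut defined by the boxes at time $|M_t|$.

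By (a), $R_t$ shrinks, $A_t$ grows, and $M_t\subseteq A_t$. Add $(\emptyset,J)$ at time 0 and $(M,\emptyset)$ at time $r+1$. By (a) and (b), the upper ends used at step $t\le r$ are at most $2\max_{i\in M_t}p_i$. So every job $j\notin R_t$ has $p_{i'j}\ge1$ for some $i'\in M_t$.

Suppose $i$ holds $j$, and $j$ leaves in step $t$. If $t=r+1$, then $i\prec j$. Otherwise there is an arc $i'\to i$ with $i'\in M_t$, so $i\in M_t$. If $i\prec j$ fails, then $i$ enters in step $t$ and lies in $C_t$. Since no arc leaves $M_{t-1}$, also $i'\in C_t$. Thus $i$ lies on a cycle, possibly a loop, and is heavy. So $i$ is matched. ∎

### 4.3 One Step of the Sweep

Consider a bipartite graph with a constant number of *bins* on each side. Each vertex has a list of allowed bins on its side, and a non-negative rational size for each of them. A *placement* is a matching, together with an allowed bin for every unmatched vertex.

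**Lemma 4.3.** *One can compute in polynomial time a list of placements with the following property. For every placement, some listed placement has in each bin the same number of vertices, and between $1-\varepsilon$ and $1+\varepsilon$ times the total size.*

*Proof.* We use an enumeration idea of Chekuri and Khanna [9]. Let $\nu$ be the number of vertices, and let $\zeta$ be a small constant multiple of $\varepsilon$. For each bin, guess its cardinality and whether its total size $S$ is zero. If it is zero, forbid positive sizes. Otherwise guess the power of two $\hat S\in[S,2S)$ and forbid sizes above $\hat S$.

Round sizes below $\zeta\hat S/\nu$ to zero. Round the others up to the form $\hat S(1+\zeta)^{-a}$, which leaves $L=O(\log(\nu+1))$ nonzero classes. For each class, guess its rounded total in units of $\zeta\hat S/L$, rounded down to an integer. These $L$ integers sum to at most $2L/\zeta$. So there are at most $2^{L+2L/\zeta}$ choices, a polynomial number. Any two placements consistent with the same guesses differ by $O(\zeta)\hat S$ in this bin.

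The guesses impose lower and upper bounds on the number of vertices in each class and each bin. Finding a consistent placement is an integral flow problem. Each left vertex sends one unit, either to a right vertex or through a class to a bin. Each right vertex receives one unit, either from a left vertex or from a bin through a class. We list one solution for every feasible guess. ∎

### 4.4 The Dynamic Program

**State Information.** A *currency* is a function on $J$ of one of the following two kinds, where $\ell$ is the lower end of a box in $\mathcal B$.

- A *discrete* currency is the indicator of $\{j:\ell(j)\ge q\}$, where $q\in(0,2]$ is a multiple of $\varepsilon^2$.
- A *fluid* currency is $\min(\ell^+,c)$, where $c=\infty$ or $c=\varepsilon2^a$ with $a\in\{0,\dots,\Lambda\}$.

An *account* has a currency $f$ and a balance $b_f$, and we also use $f$ to name the account. A *state* consists of a cut in $\mathcal C$ and a list of at most $3K/\varepsilon^2$ accounts. Currencies may repeat in the list.

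Discrete balances lie in $\{0,\dots,n\}$. Fluid balances are zero or integer powers of $1+\eta$, where $\eta=\varepsilon/(2m+2)$. They range from half the smallest positive value of any currency to $n$ times the largest. There are polynomially many states.

**Orders.** Fix a state with cut $(A',R')$. An *order* consists of at most $1/\varepsilon$ of its discrete accounts, with repetition allowed, and one of its fluid accounts. For a machine $i$ we define:

- the *worth* of a discrete account $f$, the largest $q\le2$ such that $qf\le p_i$ on $R'$;
- the *shortfall* of the order, $y=(1-7\varepsilon-\text{sum of its worths})^+$;
- the *rate* of a fluid account $f$, the least $\lambda\ge0$ such that $f\le\lambda w_i$ on $R'$.

If $y=0$, the order is allowed for $i$ and has size 0. If $y>0$, it is allowed provided that the rate $\lambda$ exists and is positive, and it has size $\lambda y$. Placing the order adds a debt of 1 for each occurrence of a discrete account. It adds a debt equal to its size to the fluid account.

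**Transitions.** Consider states with cuts $(A,R)$ and $(A',R')$, where $A\subseteq A'$ and $R\supseteq R'$. Form the bipartite graph between entering machines and leaving jobs, with an edge whenever $p_{ij}\ge1$.

The machine bins are the orders of the new state. The job bins are the accounts of the old state, together with a bin for discarded jobs. Job $j$ has size $f(j)$ in account $f$, and is allowed in a discrete account only if $f(j)=1$. A placement determines a total payment $\mathrm{pay}_f$ into each old account, and a total new debt $\mathrm{debt}_{f'}$ in each new account.

We include the transition if there are a placement listed by Lemma 4.3 and a map $\pi$ from old accounts to new accounts of the same kind, such that $\pi(f)\le f$ on $R'$ for all $f$, and
$$b'_{f'}\ \ge\ \mathrm{debt}_{f'}+\sum_{f:\,\pi(f)=f'}(b_f-\mathrm{pay}_f)^+\qquad\text{for all }f'.\tag{1}$$

The algorithm searches for a path from the state with cut $(\emptyset,J)$ and no accounts to a state with cut $(M,\emptyset)$ and all balances zero. This takes polynomial time.

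**Lemma 4.4.** *From such a path one can compute an assignment with all loads at least $1-8\varepsilon$.*

*Proof.* A machine matched in some placement gets load at least 1. For the others, we follow their individual debts along the path, moving them between accounts according to $\pi$.

A job paid into a discrete account settles one outstanding debt there, if any exists, and goes to that debt's owner. A job $j$ paid into a fluid account $f$ is divided among the owners of its outstanding debts, with a fraction $x$ settling an amount $xf(j)$. By (1), the debt outstanding in an account never exceeds its balance. So all debts are eventually settled.

When a debt changes account, its currency can only decrease on the remaining jobs. Hence a discrete debt is settled by a job of at least the worth computed when it was ordered. Likewise, a fluid debt $\lambda y$ of machine $i$ is always held in a currency with $f\le\lambda w_i$ on the remaining jobs. So $i$ receives fractional $w$-value at least $y$.

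Rounding the fluid payments with Lemma 3.1 costs each machine at most $\varepsilon$. ∎

### 4.5 Existence of a Path

**Lemma 4.5.** *If load 1 is achievable, the dynamic program has a path to a final state.*

*Proof.* Fix the assignment and sweep of Lemma 4.2. We first describe ideal accounts, orders and payments along this sweep. We then show that the listed placements can follow them. Below, "time $t$" means the moment after step $t$.

Call a job $j$ held by a waiting machine $i$ *large* if $p_{ij}\ge\varepsilon$, and *small* otherwise. If a machine has more than $1/\varepsilon$ large jobs, keep only $1/\varepsilon$ of them. Let $L_i$ and $V_i$ be its loads from large and small jobs. Then $L_i+V_i\ge1$.

**Large jobs.** Apply Lemma 4.1 to the rows of the waiting machines, in order of entry. At time $t$, open a discrete account for each current box and each multiple $q$ of $\varepsilon^2$ in $(0,2]$. There are at most $2K/\varepsilon^2$ of them. By (d), passing to the next box with the same $q$ defines a map $\pi$. By (a), the currencies decrease under $\pi$.

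For a large job $j$ of machine $i$, let $q_j$ be the largest multiple of $\varepsilon^2$ not exceeding $p_{ij}-\varepsilon^2$. Then $q_j\ge(1-2\varepsilon)p_{ij}$. On entry, $i$ orders the account given by its box and $q_j$. This account has worth at least $q_j$.

Suppose $j$ leaves in step $t+1$. All rows of $A_t$ are at most 2 at $j$, so by (b) the box of $i$ at time $t$ has width at most $\varepsilon^2$ at $j$. Its lower end is thus at least $q_j$ there, and $j$ can pay this debt.

**Redistributing the small jobs.** An additive error of $\varepsilon^2$ per job is too much for small jobs. We obtain a relative error by redistributing them and rescaling the rows. Consider the following linear program, over waiting machines $i$ and small jobs $j$ with $i\prec j$:
$$\max\sum_{i,j}w_{ij}x_{ij}\quad\text{subject to}\quad\sum_jw_{ij}x_{ij}\ge V_i,\quad\sum_ix_{ij}\le1,\quad x\ge0.$$
Our assignment shows that it is feasible. Take an optimal solution $x$ and an optimal dual vertex. The latter gives $\mu_i,z_j\ge0$ with $(1+\mu_i)w_{ij}\le z_j$ for all $i\prec j$, with equality whenever $x_{ij}>0$.

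The dual constraints involve only entries of $w$, so $1+\mu_i\le2^\Lambda$ for a polynomial $\Lambda$ known in advance. Round $1+\mu_i$ down to a power of two $\lambda_i$. By Lemma 3.1 there are disjoint sets $S_i$ of small jobs, within the support of $x$, with $\sum_{j\in S_i}w_{ij}\ge V_i-\varepsilon$.

Let $j\in S_i$, and let $i'\prec j$ be any waiting machine. Since $p_{i'j}\le2$, we have $p_{i'j}\le(2/\varepsilon)w_{i'j}$. Therefore
$$\lambda_{i'}p_{i'j}\le\frac2\varepsilon z_j\le\frac4\varepsilon\lambda_iw_{ij}.\tag{2}$$

**Fluid accounts.** Apply Lemma 4.1 again, now to the rows $\lambda_ip_i$ of the waiting machines in order of entry. Let $\ell_{i,t}$ be the lower end of the box of $i$ at time $t$, and put
$$f_{i,t}=\min(\ell_{i,t}^+,\ \varepsilon\lambda_i).$$
These functions decrease with $t$ and are at most $\lambda_iw_i$. If $j\in S_i$ leaves in step $t+1$, then (b) and (2) give $\ell_{i,t}(j)\ge\lambda_ip_{ij}-\varepsilon\lambda_iw_{ij}$. Since also $\varepsilon\ge w_{ij}$,
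$$f_{i,t}(j)\ge(1-\varepsilon)\lambda_iw_{ij}.\tag{3}$$

Few accounts are needed for these functions. Fix a box at time $t$ with lower end $\ell$. Let $H$ be the maximum of $\ell^+$ on $R_t$, or 0 if $R_t$ is empty. Every machine with this box has $H\le2\lambda_i$. Those with $\varepsilon\lambda_i\ge H$ share one account with cap $c=\infty$, whose currency agrees with their $f_{i,t}$ on $R_t$. The others have $\lambda_i\in[H/2,H/\varepsilon)$, and we open one account for each such power of two. This gives at most $K/\varepsilon^2$ fluid accounts.

Along the boxes of a given machine $H$ never increases, so a cap that has become infinite stays infinite. Together with (d), this shows that machines sharing an account continue to share one. This defines $\pi$ on fluid accounts.

Let $\Pi_i$ be the total that the jobs of $S_i$ pay into the account of $i$ as they leave. By (3), $\Pi_i\ge(1-\varepsilon)\lambda_i(V_i-\varepsilon)$. We claim that the order of $i$ is allowed and has size at most $(1-3\varepsilon)\Pi_i$.

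This is clear if its shortfall $y$ is zero. Otherwise $0<y\le1-7\varepsilon-(1-2\varepsilon)L_i$. It follows that $L_i<1$ and $y\le v-5\varepsilon$, where $v=\min(V_i,1)$. In particular $\Pi_i>0$, so the rate lies in $(0,\lambda_i]$. Finally,
$$\lambda_iy\le\lambda_i(v-5\varepsilon)\le\lambda_i(1-4\varepsilon)(v-\varepsilon)\le(1-3\varepsilon)\Pi_i.$$

**Following the ideal run.** We now have an ideal placement for each step. Matched machines take their jobs, waiting machines place their orders, the jobs described above pay, and all other jobs are discarded. Replace each ideal placement by the listed one from Lemma 4.3.

Bin cardinalities are unchanged. So (1) holds for the discrete accounts, with each balance equal to the number of ideal debts outstanding.

For a fluid account $f$ at time $t$, let $\beta_t(f)$ be the total of the ideal payments still to come for its machines. With $\mathrm{pay}^*$ denoting the ideal payments of step $t$,
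$$\beta_t(f')=\sum_{i\text{ entering with account }f'}\Pi_i+\sum_{f:\,\pi(f)=f'}\big(\beta_{t-1}(f)-\mathrm{pay}^*_f\big),$$
and every term is non-negative.

Let $\gamma_t=(1-2\varepsilon)(1+\eta)^t$, which is at most $1-\varepsilon$ for $t\le m+1$. At each time $t\ge1$, choose the balance of $f$ to be an allowed value in $[\gamma_{t-1}\beta_t(f),\gamma_t\beta_t(f)]$.

The listed placement of step $t$ pays at least $(1-\varepsilon)\mathrm{pay}_f^*\ge\gamma_{t-1}\mathrm{pay}_f^*$ into each old account. Its new debt in $f'$ is at most $(1+\varepsilon)(1-3\varepsilon)\sum\Pi_i\le\gamma_{t-1}\sum\Pi_i$. So the right side of (1) is at most $\gamma_{t-1}\beta_t(f')$, and (1) holds. After the last step no payments remain, so all balances are zero. ∎

Lemmas 4.4 and 4.5 prove Theorem 4.1.

## 5 Open Problems

Under Almost-ETH, the approximation threshold of $\mathsf{LRS}(3)$ lies between $\varphi$ and 2. Our crossing needs both $1+\tau$ and $1/\tau$ to exceed the makespan, so it cannot go beyond $\varphi$. Is there an algorithm with ratio below 2 at rank three?

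For max-min, the exponent of our PTAS grows quickly with $D$ and $1/\varepsilon$. We do not know whether time $f(D,\varepsilon)$ times a fixed polynomial is possible. It would also be interesting to improve the ratio $8D$ to $D^\varepsilon$, which would extend the result of [7] from the size of the instance to its rank.
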